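\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\IF}{\mathrel{\mathbf{if}}}
\newcommand{\PREV}{\;\mathbf{prev}\;}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\emb}{\trianglelefteq}

\begin{document}
\title{Sometimes Termination of Payload-Blind Lazy-Bounded DDSs: The Decidability Border for Choice-Free Programs over Unordered Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sometimes termination of payload-blind LB-DDSs}
\institute{}
\maketitle

\begin{abstract}
We determine how far the decidability of sometimes termination of lazy-bounded Declarative Distributed Systems over unordered channels extends beyond propositional messages, for choice-free programs with interactive input that never read the arguments of incoming messages. Two unary message predicates already cause undecidability, for a fixed program on one node with one binary input relation. This is tight: the problem is decidable if all non-propositional messages use one predicate, of any arity, on one channel, and also if all messages and inputs are at most unary.
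\end{abstract}

\section{Introduction}
In a Declarative Distributed System (DDS), the nodes of a network run a Datalog-like program over a local state, an external input, and an incoming message. Verification is undecidable in general, and the first positive results bounded both states and channels \cite{CML18}. Di Cosmo \cite{DC} dropped the bound on channels, obtaining \emph{lazy-bounded} DDSs (LB-DDSs), and considered \emph{sometimes termination}, i.e., whether all channels can become empty. For propositional messages over unordered channels, he sketched a decidability proof through communicating finite state machines. He suggested that unary messages should behave similarly.

Later work concerns the \emph{identity} of the values carried by messages. Aiswarya et al.\ \cite{ACDM24} decide variants of reachability for unary messages through coverability in Petri nets with data, and show that small generalizations are undecidable. Emptying the channels corresponds instead to reachability in such nets. That is undecidable with fresh values \cite{RF11} and, by a recent theorem of Danieli \cite{Dan26}, even without them, using three places and three registers. These lower bounds leave no hope for unary messages in general, but they depend on storing a received value and comparing it with later ones.

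We show that DDSs have a second source of undecidability, which survives when such comparisons are impossible. Lazy-boundedness does not bound interactive inputs. Hence, one step can send all the answers of a query over an arbitrarily large database, and the \emph{number} of those messages carries information. To isolate this effect, we consider \emph{blind} DDSs, which never read the arguments (the \emph{payload}) of a message, and \emph{forgetful} DDSs, whose states consist of propositional flags. Both conditions are syntactic, and every DDS with propositional messages is blind. Call \emph{data stream} a channel paired with a non-propositional predicate sent on it. For choice-free LB-DDSs with interactive input and unordered channels, we obtain the following complete picture.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\hline
Data streams & Input arity & Blind & Forgetful\\
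\hline
none, or one unary & any & decidable & decidable\\
one, of arity $\geq 2$ & any $\geq 1$ & decidable & undecidable\\
two or more, all unary & $1$ & decidable & decidable\\
two or more, all unary & $\geq 2$ & undecidable & undecidable\\
two or more, not all unary & any $\geq 1$ & undecidable & undecidable\\
\hline
\end{tabular}
\end{center}

The lower bounds have short proofs. Most of the work goes into showing that they are optimal, i.e., into the case of one stream of arbitrary arity. There, the possible numbers of messages sent in a step need not form a semilinear set. We handle this case through two results that do not mention DDSs. The first is a small model property for the Bernays--Sch\"onfinkel class that preserves, modulo any given number, the number of answers to an existential query. The second says that reachability in vector addition systems stays decidable when one counter can be increased by amounts taken from arbitrary decidable sets with decidable residues, such as the squares or the powers of two.

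Section~\ref{sec:prel} recalls the model. Section~\ref{sec:main} states the classification and proves first its decidable and then its undecidable cases. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prel}
\subsection{Declarative Distributed Systems}
We follow \cite{DC}. A DDS consists of a finite network, input-, transport-, and state-signatures, a program $P$ shared by all nodes, and an initial state database (DB) $D_0$. Neighbors are joined by one channel in each direction, and every node has a self-loop channel. DBs are finite and take values in a countably infinite set $\Delta$. We write $\adom(S)$ for the set of values in a DB $S$. Each state-DB includes the read-only \emph{built-in} relations $\pr{my\_name}$ and $\pr{my\_neighbor}$.

The program is a finite set of D2C rules
\[
H \IF L_1,\dots,L_n \PREV L_{n+1},\dots,L_m,\ C.
\]
The head $H$ is a state or transport atom, and $C$ is a list of inequalities. Transport atoms carry a label $@u$, naming the recipient in a head and the sender in a body. The literals $L_1,\dots,L_n$ refer to the input, the received message, or the state being computed. The literals after $\mathbf{prev}$ refer to the previous state. Rules are safe, i.e., each variable occurs in a positive body literal, and negation on the state being computed is stratified. \emph{Throughout the paper, programs are choice-free}, i.e., they do not use the $\pr{choice}$ predicate of D2C.

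\paragraph{Semantics.}
We consider only unordered channels and the interactive input-policy. A configuration assigns a state-DB to each node and a finite multiset of transport facts to each channel. Initially, every node holds $D_0$ and its built-in facts, every self-loop holds one propositional message $\pr{start}$, and the other channels are empty. A step removes one message from some channel and picks an arbitrary input-DB. The recipient evaluates $P$ under the stratified semantics and replaces its state with the result. One copy of each derived transport fact is added to the channel named by its label.

\paragraph{Sometimes termination.}
A DDS \emph{sometimes terminates} if it can reach a configuration where all channels are empty. An interactive DDS is \emph{lazy-bounded}, with bound $b$, if every reachable state-DB mentions at most $b$ values. Neither its inputs nor its channels are bounded.

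\subsection{Vector Addition Systems and Spectra}
A \emph{batch VASS} has $d$ counters over $\N$, a finite set of control states including $q_0$ and $q_f$, and finitely many transitions of two kinds. An \emph{ordinary} transition $(q,v,q')$ adds the vector $v\in\Z^d$ to the counters, provided they stay non-negative. A \emph{batch} transition $(q,E,q')$ adds any element of the set $E\subseteq\N^d$, called the \emph{amount} of the step. A run is \emph{accepting} if it leads from $(q_0,0)$ to $(q_f,0)$.

Without batch transitions this is a vector addition system with states (VASS), for which the existence of an accepting run is decidable \cite{Mayr}. The same holds if all sets $E$ are effectively semilinear, i.e., given as finite unions of sets $v_0+\N v_1+\dots+\N v_l$ with $v_i\in\N^d$. Indeed, such a set is implemented by a transition adding $v_0$, followed by loops adding $v_1,\dots,v_l$ in a new state.

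Consider a finite relational signature with constants. An \emph{existential formula} has the form $\psi(\bar x)=\exists\bar y\,\theta(\bar x,\bar y)$, where $\theta$ is quantifier-free and may use negation and equality. Its \emph{arity} is the length of $\bar x$, and $\psi(\A)$ is its set of answers in a structure $\A$. A \emph{guard} is a Boolean combination of existential sentences. The \emph{spectrum} of existential formulas $\psi_1,\dots,\psi_k$ under a guard $\varphi$ is
\[
\Spec(\varphi;\psi_1,\dots,\psi_k)=\{(|\psi_1(\A)|,\dots,|\psi_k(\A)|)\mid \A\text{ finite},\ \A\models\varphi\}.
\]
A similar notion is studied for description logics in \cite{MP24}.

\section{Blind DDSs and Batch VASSs}\label{sec:main}
A DDS is \emph{blind} if each argument of each transport literal in a rule body is a variable with no other occurrence in that rule. Thus, a node sees only the predicate and the sender of a message. A DDS is \emph{forgetful} if all its state predicates, except the built-in ones, are propositional. Forgetful DDSs may inspect and forward payloads, and they are always lazy-bounded.

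A \emph{stream} is a pair of a channel and a transport predicate. It is a \emph{data stream} if the predicate has positive arity. An LB-DDS has \emph{profile} $(\alpha;r_1,\dots,r_k)$ if its input predicates have arity at most $\alpha$ and there are $k$ data streams, of arities $r_1,\dots,r_k$, such that no run sends a message on any other data stream. Propositional streams are unrestricted. An instance of our problem consists of the DDS, its bound $b$, and the list of those $k$ streams. On a single node, one can simply list all non-propositional transport predicates.

\begin{theorem}\label{thm:main}
Fix $k\geq0$ and $\alpha,r_1,\dots,r_k\geq1$. Consider sometimes termination of choice-free interactive LB-DDSs over unordered channels with profile $(\alpha;r_1,\dots,r_k)$.
\begin{enumerate}
\item For blind DDSs, it is decidable if and only if $k\leq1$ or $\alpha=r_1=\dots=r_k=1$.
\item For forgetful DDSs, it is decidable if and only if all $r_i$ equal $1$ and, in addition, $k\leq1$ or $\alpha=1$.
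\end{enumerate}
Decidability holds over all networks, and undecidability already on a single node.
\end{theorem}

\begin{example}\label{ex:sq}
The rule
\[
\pr{m(X,Y)@N} \IF \pr{start@N},\ \pr{u(X)},\ \pr{u(Y)},
\]
where $\pr u$ is an input predicate, sends an arbitrary square number of messages. Even a blind node can count them, by turning each into a propositional message, and in a terminating run it has counted all of them. With a binary input predicate $\pr e$, the rules
\[
\begin{array}{r@{\ }l}
\pr{m(X,Z)@N} \IF & \pr{start@N},\ \pr{e(X,Y)},\ \pr{e(Y,Z)}.\\
\pr{fail} \IF & \pr{start@N},\ \pr{e(X,Y)},\ \pr{e(Y,Z)},\ \pr{e(Z,X)}.
\end{array}
\]
send one message for each pair joined by a walk of length two in the input graph, and raise a flag unless that graph is triangle-free.
\end{example}

Thus, extending the propositional case raises three issues:
\begin{inparaenum}[(1)]
\item we need a finite description of the numbers of messages that a step can send;\label{i:desc}
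\item these numbers depend on infinitely many inputs, so it is not clear what can be decided about them;\label{i:dec}
\item they need not form a semilinear set, so VASS reachability does not apply directly.\label{i:vass}
\end{inparaenum}
The next lemma settles issue~\ref{i:desc}.

\begin{lemma}\label{lem:abs}
Take an instance with profile $(\alpha;r_1,\dots,r_k)$ that is blind, or is forgetful with all $r_i=1$. One can compute a batch VASS that has an accepting run if and only if the DDS sometimes terminates. All its batch transitions act on the same $k$ counters. Their sets are given as spectra $\Spec(\varphi;\psi_1,\dots,\psi_k)$ over the input-signature extended with constants, where $\psi_i$ has arity $r_i$.
\end{lemma}
\begin{proof}
Let $K$ consist of the node names and the values in $P$ and $D_0$. Two state-DBs are \emph{equivalent} if some permutation of $\Delta$ that fixes $K$ pointwise maps one to the other. The evaluation of $P$ commutes with these permutations. The state-DBs with at most $b$ values fall into finitely many classes, and we fix a representative of each. We start with the blind case.

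\smallskip\noindent\emph{Describing a step.}
Fix a node, a representative $S$ of its state, an incoming stream $c$, and a candidate $S'$ for the next state. Candidates have the built-in facts of the node and mention at most $b$ values, taken from $K\cup\adom(S)$ and $b$ further fixed values. Let $C=K\cup\adom(S)\cup\adom(S')$. We view an input-DB as a finite structure in which every element of $C$ is named by a constant. By safety, additional elements that occur in no fact do not affect the formulas below.

For a rule $R$ and a set $G\subseteq S'$, translate the body of $R$ into a quantifier-free formula $\beta_R^G(\bar y)$ as follows. Keep input literals and inequalities. Evaluate $\mathbf{prev}$ literals in $S$, the other positive state literals in $G$, and the other negative ones in $S'$. These relations are explicit, so membership in them is a Boolean combination of equalities with constants. Replace a transport atom labeled $@u$ with ``$u$ is the sender of $c$'' if it has the predicate of $c$, and with false otherwise. By blindness, the payload variables disappear.

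The result of a stratified program is its unique stable model \cite{GL88}. Hence, the next state is $S'$ if and only if:
\begin{itemize}
\item for every rule $R$ with a state head, every assignment satisfying $\beta_R^{S'}$ maps the head into $S'$; and
\item the facts of $S'$ that are not built-in can be listed as $f_1,\dots,f_l$ so that each $f_i$ is the head of some rule $R$ under an assignment satisfying $\beta_R^{G_i}$, where $G_i$ consists of the built-in facts and $f_1,\dots,f_{i-1}$.
\end{itemize}
The first condition is a universal sentence and the second is an existential one. When they hold, the tuples sent on an outgoing stream with recipient $m$ are the answers to
\[
\textstyle\bigvee_R\exists\bar y\,(\beta_R^{S'}(\bar y)\wedge\bar x=\bar t_R\wedge u_R=m).
\]
Here $R$ ranges over the rules whose head has the predicate of the stream, and $\bar t_R$ and $u_R$ are the arguments and the label of that head. This defines $\psi_i$ for the $i$-th data stream; we take $\psi_i$ false if that stream does not leave the node. For a propositional stream, the formula is a sentence. So, for each set $O$ of outgoing propositional streams, there is a guard $\varphi$ saying that the constants are distinct, the next state is $S'$, and the propositional streams receiving a message are exactly those in $O$.

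\smallskip\noindent\emph{The batch VASS.}
There is a counter for each propositional stream and each listed data stream. The \emph{main} control states assign a class to each node. Take any node, $S$, $c$, $S'$, and $O$ as above, and any main state giving that node the class of $S$. From it, add a path through new states that decrements $c$, then increments the counters in $O$, then adds an element of $\Spec(\varphi;\psi_1,\dots,\psi_k)$ to the data counters. The path ends in the main state updated with the class of $S'$. A transition from $q_0$ to the initial main state creates the $\pr{start}$ messages, and every main state has a transition of effect zero to $q_f$.

Map a DDS configuration to the classes of its states and the numbers of messages on its streams. Equivalent states have the same possible successor classes, with the same numbers of outgoing messages, whatever the payload received. Moreover, a successor of $S$ with at most $b$ values is a candidate, up to a permutation fixing $K\cup\adom(S)$. Hence, the steps from a reachable configuration are mapped exactly onto the executable paths from its image. By induction, the reachable VASS configurations in main states are the images of the reachable DDS configurations, which proves the claim.

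\smallskip\noindent\emph{The forgetful case.}
Split each unary stream into one counter for each payload in $K$ and one data counter for all other payloads. A step adds at most one to a counter of the first kind, so these are treated as propositional streams, and each $\psi_i$ gets the conjunct $x\notin K$. States mention only values in $K$. Therefore, any two payloads outside $K$ are exchanged by a permutation that fixes $K$ and the state, and we can represent a received payload outside $K$ by one new constant in $C$. The translation of a transport atom now also equates its argument with the received payload. The rest is unchanged.\qed
\end{proof}

\subsection{Decidability with Unary Inputs and Messages}
\begin{proposition}\label{prop:mon}
Sometimes termination is decidable for blind or forgetful instances with profile $(1;1,\dots,1)$.
\end{proposition}
\begin{proof}
It suffices to show that the spectra of Lemma~\ref{lem:abs} are effectively semilinear. The \emph{color} of an element is the set of unary predicates it satisfies. A structure is determined, up to isomorphism, by its substructure on the constants (including the propositional facts) and by the number $n_\gamma$ of unnamed elements of each color $\gamma$. Let $w$ exceed the number of variables in $\varphi,\psi_1,\dots,\psi_k$. That substructure and the numbers $\min(n_\gamma,w)$ effectively determine whether $\varphi$ holds, and which constants and which colors of unnamed elements satisfy each $\psi_i$. Fix one of the finitely many such descriptions that satisfy $\varphi$. Each $n_\gamma$ is then either fixed or ranges over all integers $\geq w$, and each $|\psi_i(\A)|$ is a constant plus a sum of some of the $n_\gamma$. This gives a linear set.\qed
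\end{proof}

\subsection{Decidability with One Data Stream}
We turn to issue~\ref{i:dec}. A guard has small models, because it survives the deletion of all elements but a few witnesses. Deleting even one element, however, can destroy many answers of $\psi$. We show that every large structure has a set of elements whose deletion destroys a multiple of $m$ answers. The proof uses the known bound on the union of small minimal hitting sets (see \cite{Dam06}), and a Ramsey argument of the kind known for low-degree polynomials modulo $m$ (cf.\ \cite{BBR94}).

\begin{theorem}\label{thm:small}
Given a guard $\varphi$, an existential formula $\psi$ of arity $r\geq1$, and integers $m\geq1$ and $h\geq0$, one can compute $N$ with the following property. Every finite model $\A$ of $\varphi$ has an induced substructure $\B\models\varphi$ with at most $N$ elements such that
\[
|\psi(\B)|\equiv|\psi(\A)|\pmod m\quad\text{and}\quad\min(h,|\psi(\B)|)=\min(h,|\psi(\A)|).
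\]
\end{theorem}
\begin{proof}
Write $\psi=\exists\bar y\,\theta(\bar x,\bar y)$. Let $\varphi$ be built from $g$ existential sentences, and let $w$ bound the number of variables, free or bound, in each of them and in $\psi$. Let $f$ be the number of constants plus $(g+h)w$, and let $q=m\cdot r!$. By Ramsey's theorem \cite{Ram30}, we can compute $\ell\geq q$ such that, whenever the subsets of size at most $r$ of an $\ell$-set are colored with $m$ colors, there is a $q$-subset within which the color of such a set depends only on its size. Put
\[
\kappa=\ell w^\ell,\qquad N=2f+(2\kappa\ell)^{r+1}.
\]

Let $\A\models\varphi$ have universe $A$ of size $n>N$. It suffices to find a proper substructure that satisfies $\varphi$ and the two displayed conditions of the statement, since we can then iterate. Let $F\subseteq A$ consist of the constants, witnesses for those of the $g$ sentences that are true, and the entries of $\min(h,|\psi(\A)|)$ answers together with witnesses for them. Then $|F|\leq f$. For $W\subseteq A\setminus F$, the substructure $\A-W$ obtained by deleting $W$ agrees with $\A$ on the $g$ sentences, and $\psi(\A-W)\subseteq\psi(\A)$. So it satisfies $\varphi$ and the condition on $h$. It remains to find a non-empty such $W$ for which
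\[
\mathit{loss}(W)=|\psi(\A)|-|\psi(\A-W)|
\]
is a multiple of $m$.

\smallskip\noindent\emph{Each answer is sensitive to few elements.}
A \emph{support} of $\bar a\in\psi(\A)$ is the set of entries of a tuple $\bar a\bar b$ with $\A\models\theta(\bar a,\bar b)$. It has at most $w$ elements. A set \emph{kills} $\bar a$ if it meets all supports of $\bar a$. Thus $\mathit{loss}(W)$ is the number of answers killed by $W$. Let $Z_{\bar a}$ be the union of the inclusion-minimal sets that kill $\bar a$ and have at most $\ell$ elements. Then
\begin{equation}\label{eq:kill}
\text{for }|W|\leq\ell,\quad W\text{ kills }\bar a\iff W\cap Z_{\bar a}\text{ kills }\bar a.
\end{equation}
To bound $Z_{\bar a}$, build a tree of sets with root $\emptyset$. At a node $X$ with $|X|<\ell$ that does not kill $\bar a$, pick a support disjoint from $X$, and create a child $X\cup\{x\}$ for each $x$ in it. The tree has at most $w^\ell$ leaves. Given a minimal killing set $W$ with $|W|\leq\ell$, we can descend from the root through subsets of $W$ until we reach a killing set. By minimality, that leaf is $W$. Hence $|Z_{\bar a}|\leq\kappa$.

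\smallskip\noindent\emph{A set on which the loss has low degree.}
Choose an $\ell$-subset $T$ of $A\setminus F$ uniformly at random. Since $|A\setminus F|\geq n/2\geq\ell$, a fixed set of $r+1$ elements lies in $T$ with probability at most $(2\ell/n)^{r+1}$. There are at most $n^r$ answers. So the probability that $|T\cap Z_{\bar a}|>r$ for some answer $\bar a$ is at most
\[
n^r\kappa^{r+1}(2\ell/n)^{r+1}=(2\kappa\ell)^{r+1}/n<1.
\]
Fix $T$ such that $|T\cap Z_{\bar a}|\leq r$ for all answers $\bar a$.

For $W\subseteq T$, by (\ref{eq:kill}), the indicator of ``$W$ kills $\bar a$'' depends only on $W\cap Z_{\bar a}$, and it is $0$ for $W=\emptyset$. By M\"obius inversion, it equals $\sum_U c_{\bar a,U}$, where $U$ ranges over the non-empty subsets of $W\cap Z_{\bar a}$ and the integers $c_{\bar a,U}$ do not depend on $W$. Summing over $\bar a$, we get integers $c_U$ such that
\[
\mathit{loss}(W)=\sum_{U\subseteq W,\ 1\leq|U|\leq r}c_U\qquad\text{for all }W\subseteq T.
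\]

\smallskip\noindent\emph{Choosing $W$.}
Color $U$ with $c_U\bmod m$. By the choice of $\ell$, there are $W\subseteq T$ of size $q$ and integers $\gamma_1,\dots,\gamma_r$ with $\mathit{loss}(W)\equiv\sum_{i=1}^r\gamma_i\binom qi\pmod m$. For $1\leq i\leq r$, we have $\binom qi=\frac qi\binom{q-1}{i-1}$, and $q/i$ is a multiple of $m$. Hence $m$ divides $\mathit{loss}(W)$.\qed
\end{proof}

Call a set $E\subseteq\N$ \emph{residue-decidable} if it comes with algorithms that decide
\begin{inparaenum}[(1)]
\item given $s$, whether $s\in E$, and
\item given $h$, $j$, and $m\geq1$, whether some $s\in E$ satisfies $s\geq h$ and $s\equiv j\pmod m$.
\end{inparaenum}

\begin{corollary}\label{cor:res}
The set $\Spec(\varphi;\psi)$ is residue-decidable, uniformly in $\varphi$ and $\psi$.
\end{corollary}
\begin{proof}
Inspect all structures up to the size given by Theorem~\ref{thm:small}. For membership of $s$, use $h=s+1$ and $m=1$.\qed
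\end{proof}

We now solve issue~\ref{i:vass}, by showing that residues are all one needs to know. The proof adapts the ordering and amalgamation of VASS runs due to Jan\v car \cite{Jan90} and Leroux \cite{Ler11}, which were combined with congruences in \cite{CCLP17}. Amalgamation alone does not suffice, since it changes the amounts and takes them out of their sets. We repair this by moving all the excess into one carefully chosen step.

\begin{theorem}\label{thm:batch}
The existence of an accepting run is decidable for batch VASSs whose batch transitions all act on one and the same counter $z$ and have residue-decidable sets.
\end{theorem}
\begin{proof}
Delete the batch transitions with an empty set. Replace each other one, with set $E$, by an ordinary transition adding $\min E$, followed by a batch transition with set $E-\min E$. In the resulting system $\V$, every batch set contains $0$.

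For $n\geq1$, let $\V_n$ be obtained from $\V$ by replacing each batch set $E$ with
\[
E^{(n)}=\{s\in E\mid s<n\}\cup\{s\geq n\mid s\equiv s'\!\!\pmod{n!}\text{ for some }s'\in E,\ s'\geq n\}.
\]
This set contains $E$ and is effectively semilinear. So we can decide whether $\V_n$ has an accepting run, and if it has none, neither has $\V$. The algorithm searches in parallel for an accepting run of $\V$ and for an $n$ such that $\V_n$ has none. To prove that it halts, we assume that every $\V_n$ has an accepting run $\rho_n$, and we construct one of $\V$.

A \emph{free run} is an accepting run in which batch steps may take any amounts in $\N$. An amount is \emph{legal} if it belongs to the set of its transition in $\V$. In a free run we can \emph{shift}: decrease the amount of one batch step, keeping it non-negative, and increase that of an earlier batch step by the same number. This only raises $z$ between the two steps, so the result is a free run.

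\smallskip\noindent\emph{Choosing an anchor.}
Let $\mu_n(t)$ be the largest amount of the batch transition $t$ in $\rho_n$, or $0$ if $t$ does not occur. We may assume that $t$ takes this amount at its first occurrence. Indeed, exchanging the two amounts is a shift, and it yields again a run of $\V_n$. Pass to a subsequence along which each $\mu_n(t)$ is constant or tends to infinity. In the latter case, call $t$ \emph{large}. Let $M$ bound the constants, and keep only indices $n>M$, so that all amounts up to $M$ in $\rho_n$ are legal. If no transition is large, $\rho_n$ is a run of $\V$ and we are done.

Otherwise, we may assume that every large transition occurs in every $\rho_n$. The \emph{anchor} of $\rho_n$ is its first step with a large transition. Passing to a subsequence again, all anchors use the same transition, with set $E_*$. By the exchange above, the amount $a_n$ of the anchor tends to infinity.

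In general, an \emph{anchored run} is a free run with a distinguished batch step, the anchor, before which all amounts are legal and at most $M$. For an anchored run $\pi$, let $X(\pi)$ be the sum of the amounts of the anchor and of all later batch steps. Each $\rho_n$ is anchored, and $X(\rho_n)\geq a_n$.

\smallskip\noindent\emph{Ordering anchored runs.}
Describe a step by its transition, its position (before, at, or after the anchor), the counter vector from which it starts, and its amount ($0$ for ordinary steps). A step is below another if their transitions and positions agree, its vector and amount are at most those of the other, and, in the position ``before'', the amounts are equal. Since amounts in that position are at most $M$, this is a well-quasi-order by Dickson's lemma. Write $\rho\emb\pi$ if the steps of $\rho$ are, in order, below the steps of a subsequence of $\pi$. Anchors are then matched with each other. By Higman's lemma \cite{Hig52}, $\emb$ is a well-quasi-order, so the $\rho_n$ have an infinite increasing subsequence. As $X(\rho_n)$ tends to infinity, we find anchored runs $\rho\emb\rho'$ such that
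\[
p=X(\rho')-X(\rho)>0\qquad\text{and}\qquad\rho\emb\rho_n\text{ for infinitely many }n.
\]

\smallskip\noindent\emph{Amalgamation.}
Let $\rho$ have configurations $c_0,\dots,c_l$ and steps $\tau_1,\dots,\tau_l$. An anchored run $\pi$ with $\rho\emb\pi$ factors as $\pi_0\tau'_1\pi_1\cdots\tau'_l\pi_l$. Here $\tau'_i$ starts from $c_{i-1}+u_i$, with $u_i\in\N^d$, and its amount exceeds that of $\tau_i$ by some $\delta_i\geq0$. It ends in $c_i+v_i$, where $v_i$ is $u_i$ with $\delta_i$ added to $z$. With $v_0=u_{l+1}=0$, the factor $\pi_i$ leads from $c_i+v_i$ to $c_i+u_{i+1}$.

Given a second such run $\hat\pi$, define $\pi\oplus\hat\pi$ as follows. For $i=0,\dots,l$, execute $\pi_i$ with the counters raised by $\hat v_i$, and then $\hat\pi_i$ with the counters raised by $u_{i+1}$:
\[
c_i+v_i+\hat v_i\ \xrightarrow{\ \pi_i\ }\ c_i+u_{i+1}+\hat v_i\ \xrightarrow{\ \hat\pi_i\ }\ c_i+u_{i+1}+\hat u_{i+1}.
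\]
If $i<l$, continue with $\tau_{i+1}$, with its amount raised by $\delta_{i+1}+\hat\delta_{i+1}$. This is a free run. It is anchored, because $\delta_i=\hat\delta_i=0$ before the anchor. Moreover, $\rho\emb\pi\oplus\hat\pi$ and
\[
X(\pi\oplus\hat\pi)=X(\pi)+X(\hat\pi)-X(\rho).
\]
Every step of $\pi$ has its own copy in $\pi\oplus\hat\pi$, with the same transition and position and at least the same amount. Thus, whenever $\rho\emb\rho_n$, amalgamating $j\geq0$ times with $\rho'$ gives an anchored run $\rho_{n,j}$ that contains such copies of all steps of $\rho_n$ and satisfies $X(\rho_{n,j})=X(\rho_n)+jp$.

\smallskip\noindent\emph{Making all amounts legal.}
Choose $L$ so that, for every batch set $E$ and every residue class modulo $p$, their intersection has an element below $L$ if it is non-empty, and lies entirely below $L$ if it is finite. The algorithm does not need to know $L$. Fix $n\geq\max(p,L)$ with $\rho\emb\rho_n$ and $a_n\geq L$. Note that $p$ divides $n!$.

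Consider a batch step of $\rho_n$ after the anchor, with amount $s\in E^{(n)}$. There is $s^\circ\in E$ with $s^\circ\leq s$ and $s^\circ\equiv s\pmod p$. If $s<n$, take $s^\circ=s$. Otherwise, the class of $s$ meets $E$, hence it does so below $L\leq n\leq s$. Let $Y$ be the sum of the numbers $s^\circ$ over all these steps.

Since $a_n\in E_*^{(n)}$, the set $E_*$ has an element that is at least $\min(a_n,n)\geq L$ and is congruent to $a_n$ modulo $p$. By the choice of $L$, it has infinitely many elements in that class. Pick one of them, $a$, with $a\geq X(\rho_n)$. Then $a+Y=X(\rho_n)+jp$ for some $j\geq0$.

Now consider the batch steps of $\rho_{n,j}$ after the anchor. Decrease the amount of each copy of a step of $\rho_n$ to the corresponding $s^\circ$, and all the other amounts to $0$, shifting the differences to the anchor. The anchor gets the amount $X(\rho_n)+jp-Y=a\in E_*$. All amounts are now legal, so we have an accepting run of $\V$.\qed
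\end{proof}

Lemma~\ref{lem:abs}, Corollary~\ref{cor:res}, and Theorem~\ref{thm:batch} give the decidable cases of Theorem~\ref{thm:main} with $k=1$. They include $k=0$, by adding an unused unary stream. Proposition~\ref{prop:mon} gives the other decidable cases.

\subsection{Undecidability with Two Data Streams}
With two streams, a node can check that two queries have equally many answers. If one query is contained in the other, this expresses a $\forall\exists$ property of the input. We exploit it through dominoes, as is customary for the classical decision problem \cite{BGG97}.

A \emph{domino system} is a finite set $D$ with relations $H,V\subseteq D\times D$. It \emph{tiles a torus} if, for some $p\geq1$, there is $\tau\colon\Z_p\times\Z_p\to D$ with $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$. This property is undecidable \cite{GK72}. We may assume $H\cap V=\emptyset$: add to each tile a bit that $H$ flips and $V$ preserves, and double $p$.

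\begin{theorem}\label{thm:two}
There is a fixed, blind, choice-free program, with one binary input predicate and two unary transport predicates besides $\pr{start}$, such that the single-node DDS running it is lazy-bounded for every $D_0$, and it is undecidable, given $D_0$, whether that DDS sometimes terminates. If the program may vary, undecidability holds for single-node DDSs of profile $(2;1,1)$ that are both blind and forgetful.
\end{theorem}
\begin{proof}
The DB $D_0$ stores $D$, $H$, and $V$ in the relations $\pr{tile}$, $\pr{hor}$, and $\pr{ver}$. Three rules, such as $\pr{tile(T)}\IF\PREV\pr{tile(T)}$, make them persistent. The input predicate is $\pr e$. We use the abbreviations
\[
\begin{array}{r@{\ }l}
\mathit{col}(\pr X,\pr T):= & \pr{e(X,T)},\ \pr{tile(T)},\\
\mathit{right}(\pr X,\pr Y):= & \pr{e(X,Y)},\ \pr{e(X,T)},\ \pr{e(Y,U)},\ \pr{hor(T,U)},\\
\mathit{up}(\pr X,\pr Y):= & \pr{e(X,Y)},\ \pr{e(X,T)},\ \pr{e(Y,U)},\ \pr{ver(T,U)},
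\end{array}
\]
where, in the last two, $\pr T$ and $\pr U$ are new variables at each use. The following rules fire only at the first step:
\[
\begin{array}{r@{\ }l}
\pr{cell(X)@N} \IF & \pr{start@N},\ \mathit{col}(\pr X,\pr T).\\
\pr{good(X)@N} \IF & \pr{start@N},\ \mathit{right}(\pr X,\pr Y),\ \mathit{up}(\pr X,\pr Z).\\
\pr{some} \IF & \pr{start@N},\ \mathit{col}(\pr X,\pr T).\\
\pr{fail} \IF & \pr{start@N},\ \neg\pr{some}.\\
\pr{fail} \IF & \pr{start@N},\ \mathit{col}(\pr X,\pr T),\ \mathit{col}(\pr X,\pr U),\ \pr T\neq\pr U.\\
\pr{fail} \IF & \pr{start@N},\ \mathit{right}(\pr X,\pr Y),\ \mathit{up}(\pr Y,\pr W),\\
& \mathit{up}(\pr X,\pr Z),\ \mathit{right}(\pr Z,\pr W'),\ \pr W\neq\pr W'.
\end{array}
\]
The remaining rules require that messages arrive in the order $\pr{good}$, $\pr{cell}$, $\pr{good}$, $\pr{cell}$, and so on, and they keep the channel non-empty forever after a failure:
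\[
\begin{array}{r@{\ }l}
\pr{odd} \IF & \pr{good(X)@N}.\\
\pr{fail} \IF & \pr{good(X)@N}\PREV\pr{odd}.\\
\pr{fail} \IF & \pr{cell(X)@N}\PREV\neg\pr{odd}.\\
\pr{fail} \IF & \PREV\pr{fail}.\\
\pr{cell(N)@N} \IF & \pr{my\_name(N)},\ \pr{fail}.
\end{array}
\]
The program is blind and never stores a new value, so the DDS is lazy-bounded.

Suppose that $\tau$ tiles a torus. Name its points with values outside $D$, and let the first input link each point to its tile, its right neighbor, and its upper neighbor. Since $H\cap V=\emptyset$, the relations $\mathit{right}$ and $\mathit{up}$ are exactly the two neighbor relations. So the first step does not fail, and it sends $p^2$ messages of each kind. Delivering them alternately empties the channel.

Conversely, take a terminating run. It never derives $\pr{fail}$, so only its first step sends messages. Let $C$ and $G$ be the sets of payloads of the $\pr{cell}$ and $\pr{good}$ messages. All of them are received, alternately and starting with $\pr{good}$, so $|G|\geq|C|$. Since $G\subseteq C$, we get $G=C$. Hence we can choose maps $\mathsf r,\mathsf u\colon C\to C$ such that $\mathit{right}(x,\mathsf r(x))$ and $\mathit{up}(x,\mathsf u(x))$ hold for all $x\in C$. As the first step did not fail, $C$ is non-empty, each $x\in C$ has a unique tile $\chi(x)$, and $\mathsf r$ commutes with $\mathsf u$. Since $C$ is finite, there is $p\geq1$ with $\mathsf r^{2p}=\mathsf r^p$ and $\mathsf u^{2p}=\mathsf u^p$. For any $x\in C$, the map $(i,j)\mapsto\chi(\mathsf r^{p+i}\mathsf u^{p+j}(x))$ on $\N^2$ has period $p$ in both arguments and respects $H$ and $V$. So it tiles a torus.

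For the last claim, instantiate the $\pr{tile}$, $\pr{hor}$, and $\pr{ver}$ literals with the facts of $D_0$ in all possible ways, and then drop these predicates. Only flags and built-in facts remain in the state.\qed
\end{proof}

If one of the two streams is binary, unary input is enough. The node obtains a pair $(n,n^2)$ as in Example~\ref{ex:sq}. Simulating zero tests with such a pair is a known technique for VASS lower bounds \cite{CLLLM21,Las22,CO22}, which we spell out for completeness.

\begin{proposition}\label{prop:sq}
On a single node, sometimes termination is undecidable for DDSs of profile $(1;1,2)$ that are both blind and forgetful, and for forgetful DDSs of profile $(1;2)$.
\end{proposition}
\begin{proof}
At the first step, the node sends itself a propositional message $\pr{tick}$, and applies the rules
\[
\begin{array}{r@{\ }l}
\pr{lin(X)@N} \IF & \pr{start@N},\ \pr{u(X)}.\\
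\pr{sq(X,Y)@N} \IF & \pr{start@N},\ \pr{u(X)},\ \pr{u(Y)}.
\end{array}
\]
We regard the numbers of pending messages as counters. Then $\pr{lin}=n$ and $\pr{sq}=n^2$ for an arbitrary $n$, and four propositional counters $x,y,w,t$ are zero.

From then on, the node executes a non-deterministic counter program. It keeps the location in flags, and propositional inputs select the next instruction. A decrement is executed upon receiving a message of that counter. Any other instruction is executed upon receiving $\pr{tick}$, which is sent again, except by the final instruction \textbf{halt}. An increment also sends the corresponding propositional message. Every other event, including a reception after \textbf{halt}, raises a persistent flag that makes each step send $\pr{tick}$. The DDS is blind and forgetful, and it sometimes terminates if and only if, for some $n$, the program can halt with all counters zero.

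It is undecidable whether a two-counter machine, started with $x=y=0$, halts with $x=y=0$ \cite{Min67}. Given a machine, use the following program, where \textbf{loop} repeats its body any number of times.
\begin{enumerate}
\item \textbf{loop} $\{$subtract $2$ from $\pr{lin}$; add $2$ to $w$; add $1$ to $t\}$.
\item Run the machine, guessing the outcome of its tests. Accompany each increment or decrement of $x$ or $y$ with the opposite operation on $w$. On a branch that requires $x=0$ or $y=0$, call $\mathit{Zero}(x)$ or $\mathit{Zero}(y)$.
\item At the halting location: \textbf{loop} $\{\mathit{Zero}(x)\}$; \textbf{loop} $\{$decrement $w\}$; \textbf{halt}.
\end{enumerate}
Let $y\to x$ stand for decrementing $y$, incrementing $x$, and decrementing $\pr{sq}$, and similarly for other pairs. The macro $\mathit{Zero}(x)$ decrements $t$ and then executes
\[
\textbf{loop}\ \{y\to x\};\quad\textbf{loop}\ \{w\to y\};\quad\textbf{loop}\ \{y\to w\};\quad\textbf{loop}\ \{x\to y\}.
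\]
The macro $\mathit{Zero}(y)$ exchanges the roles of $x$ and $y$.

In a run that halts with all counters zero, phase 1 ends with $w=n$ and $t=n/2$. So there are exactly $n/2$ macro calls, each with $x+y+w=n$. In a call of $\mathit{Zero}(x)$ starting from values $(x_0,y_0,w_0)$, the first two loops make at most $y_0+w_0=n-x_0$ iterations, and the last two at most $n$. Since all $n^2$ units of $\pr{sq}$ are consumed, each call makes exactly $2n$ iterations. This forces $x_0=0$ and makes every loop exhaust its source, so the values evolve as
\[
(0,y_0,w_0),\ (y_0,0,w_0),\ (y_0,w_0,0),\ (y_0,0,w_0),\ (0,y_0,w_0).
\]
The case of $\mathit{Zero}(y)$ is symmetric. Thus all tests are correct and the machine halts with $x=y=0$. Conversely, given such a computation, take an even $n$ that bounds $x+y$ and twice the number of zero tests along it. Exhaust all loops in the macros, and spend the remaining calls in phase 3.

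For the second claim, fix a constant $\pr c$ and ignore the input fact $\pr{u(c)}$. Send $\pr{lin(X)}$ as $\pr{sq(c,X)}$. A forgetful node distinguishes the two kinds of messages by comparing the first argument with $\pr c$.\qed
\end{proof}

The arity of a stream can be raised without changing any count, by repeating an argument in rule heads and using new variables in rule bodies. Further streams can be left unused. So Theorem~\ref{thm:two} covers, for both classes, all profiles with $k\geq2$ and $\alpha\geq2$. Proposition~\ref{prop:sq} covers the blind profiles with $k\geq2$ and some $r_i\geq2$, and the forgetful profiles with some $r_i\geq2$. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:conc}
We have charted the decidability of sometimes termination for blind and for forgetful choice-free LB-DDSs, with interactive input and unordered channels. For blind nodes and unrestricted inputs, the propositional case extends to one data stream of any arity, and not to two unary ones.

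Two questions are not answered here. The first is complexity. All our decidable cases are Ackermann-hard, since the encoding of counter programs in Proposition~\ref{prop:sq} simulates any VASS with propositional messages, and VASS reachability is Ackermann-hard \cite{CO21,Ler21}. However, the proof of Theorem~\ref{thm:batch} gives no upper bound. The second is which uses of $\pr{choice}$ preserve the classification, since Lemma~\ref{lem:abs} covers choice-free programs only.

\end{document}
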